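# Exact Risk of Bridge Estimation and Its Failure Under Leave-One-Out Tuning for the Partially Linear Additive Model With High Dimensional Gaussian Covariates

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the global minimizer of bridge penalized least squares, with any fixed exponent $0<\zeta<1$, in a partially linear additive model. The $p$ linear covariates are independent standard normal, $p/n\to\infty$, $\log p=o(n)$, and the true coefficient vector is sparse and bounded. The additive part is fitted by unpenalized splines with vanishing leverage and bias. We determine the first-order behaviour of the estimator for all tuning parameters below a critical value: when the training error is $D\sigma^2$, the squared estimation error is asymptotically $(1-\zeta)(1-D)\sigma^2$. The estimator is consistent at the critical value. We then prove that leave-one-out cross validation, run over all tuning parameters, selects the opposite end of this path. Its reported prediction error tends to $0$, the true prediction error is asymptotically at least $(2-\zeta)\sigma^2$, and the proportion of spurious variables among those selected tends to one.

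**Keywords:** High Dimensional Data, Partially Linear Additive Model, Variable Selection, Bridge Penalty, Cross Validation, B-spline

## 1. Introduction

Oracle theorems for penalized estimators assume that the tuning parameter has a suitable order. In applications it is chosen from the data, so the important question is whether the tuned estimator behaves as those theorems suggest. We study this question for the model

$$Y_i=X_i^T\beta^0+\sum_{l=1}^{d}f_l(Z_{il})+\varepsilon_i,\qquad i=1,\dots,n,\quad \beta^0\in\mathbb R^p. \tag{1}$$

Xia and Zhang [1] fit (1) by modal regression with an adaptive bridge penalty and tune it by leave-one-out cross validation (CV). Their theory concerns deterministic tuning parameters, as does the oracle theorem of Huang, Horowitz and Ma [2]. Shao [3] showed that leave-one-out CV overselects in fixed dimension, where this has no first-order cost in prediction. Breiman [4] argued, with simulations, that it performs poorly for unstable selectors. When $p$ is proportional to $n$, it is consistent for ridge regression [5] and for strongly convex penalties [6, 7].

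Much less is known for nonconvex penalties in high dimension. Zheng et al. [8] studied the global bridge minimizer by the nonrigorous replica method. Obuchi and Sakata [9] used that method to relate the instability of an approximate CV formula to replica symmetry breaking. Gamarnik and Zadik [10] found the optimal value of sparse regression on pure noise with binary coefficients. Wang, Donhauser and Yang [11] proved that minimum $\ell_1$-norm interpolation has squared error of order $\sigma^2/\log(p/n)$.

This paper treats unweighted bridge penalized least squares with a standard Gaussian design and $p/n\to\infty$. For every $0<\zeta<1$ we obtain the limiting error along the overfitting part of the path, and we prove that leave-one-out tuning is inconsistent. We know of no earlier proof of either statement.

The proofs adapt ideas from other areas. The sequential construction in Lemma 1 is a variant of the encoder of Venkataramanan, Sarkar and Tatikonda [12]. Its matching bound is in the spirit of the continuous random energy model [13]. The perturbation arguments draw on stochastic stability and Gaussian integration by parts for spin glasses [14, 15, 16]. No theorem from these works is assumed.

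## 2. Variable Selection Method

Let $\Psi$ be the matrix of B-spline basis functions evaluated at the $Z_i$. Fix $0<\zeta<1$, and let $(\hat\beta_\lambda,\hat\gamma_\lambda)$ be a global minimizer of

$$\|Y-X\beta-\Psi\gamma\|^2+\lambda\sum_{j=1}^p|\beta_j|^\zeta,\qquad\lambda>0. \tag{2}$$

Ties in $\beta$ are broken lexicographically. Write $\mathrm{RSS}(\lambda)$ for the residual sum of squares. The squared loss is the large-bandwidth limit of the modal criterion in [1]. We use unit weights, since the unpenalized pilot estimator of [1] is not identified when $p>n$.

Denote

$$a=\frac{2(1-\zeta)}{2-\zeta},\qquad \mu=a-\frac{a^2}{2}=\frac{a^2}{2(1-\zeta)},\qquad L=\log\frac pn,\qquad \tau=\frac{2L}{n},$$

and

$$\lambda_c=\frac{n}{1-\zeta}\,(a^2\sigma^2\tau)^{1-\zeta/2},\qquad D(\lambda)=\min\left\{1,(\lambda/\lambda_c)^{2/(2-\zeta)}\right\}.$$

We call $D(\lambda)$ the *level* of $\lambda$.

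## 3. Asymptotic Properties of Variable Selection

We use the following conditions.

(B1) The $X_i$ are independent $N(0,I_p)$ vectors, independent of $(Z,\varepsilon)$. The errors are i.i.d. with a fixed law, mean $0$ and variance $\sigma^2\in(0,\infty)$, and are independent of $Z$.

(B2) $p/n\to\infty$ and $\log p=o(n)$.

(B3) $\|\beta^0\|=O(1)$ and $\|\beta^0\|_0\log(p/n)=o(n)$.

(B4) $\Psi$ depends only on $Z$, and its leverages satisfy $\max_i h_i=o_P(1)$. The vector $f=(\sum_lf_l(Z_{il}))_{i\le n}$ satisfies $\min_\gamma\|f-\Psi\gamma\|^2=o_P(n)$.

**Remark 1** The linear model, with $\Psi$ absent, is included. By (B1), the mean squared prediction error at an independent observation is at least $\sigma^2+\|\hat\beta_\lambda-\beta^0\|^2$, with equality in the linear model.

First we describe the solution path.

**Theorem 1** Suppose that (B1)–(B4) hold. Uniformly over $0<\lambda\le\lambda_c$,

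(i) $n^{-1}\mathrm{RSS}(\lambda)=D(\lambda)\sigma^2+o_P(1)$,

(ii) $\|\hat\beta_\lambda-\beta^0\|^2=(1-\zeta)\{1-D(\lambda)\}\sigma^2+o_P(1)$.

Moreover, for any possibly random $\lambda_n\le\lambda_c$ with $D(\lambda_n)\to D\in[0,1]$ in probability,

(iii) $\tau\|\hat\beta_{\lambda_n}\|_0\to\log(1/D)/(2\mu)$ in probability, the limit being $\infty$ if $D=0$.

Thus $\hat\beta_{\lambda_c}$ is consistent, while the error approaches $(1-\zeta)\sigma^2$ at the interpolating end. The latter value vanishes as $\zeta\uparrow1$, in agreement with [11].

## 4. Parameter Selection

With the superscript $(-i)$ denoting the fit without observation $i$, let

$$\mathrm{CV}(\lambda)=\frac1n\sum_{i=1}^n\left(Y_i-X_i^T\hat\beta_\lambda^{(-i)}-\Psi_i^T\hat\gamma_\lambda^{(-i)}\right)^2.$$

Already at a fixed level, this criterion fails to concentrate on the prediction error.

**Theorem 2** Suppose that (B1)–(B4) hold, and that $\lambda_n$ is deterministic with $D(\lambda_n)\to D\in(0,1)$. For every $\eta>0$,

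$$\liminf_n\Pr\{\mathrm{CV}(\lambda_n)\le D\sigma^2+\eta\}>0.$$

Minimizing over $\lambda$ turns this positive probability into a probability tending to one. Let $\mathcal S_n\subset(0,\infty)$ be a deterministic search set. Assume that $\inf_{\mathcal S_n}D(\lambda)\to D_*\in[0,1)$, and that every $D\in(D_*,1)$ is the limit of $D(\lambda_n)$ for some $\lambda_n\in\mathcal S_n$. This allows fine grids, and also $\mathcal S_n=(0,\infty)$, for which $D_*=0$. Let $\hat\lambda\in\mathcal S_n$ minimize CV up to an error of $1/n$.

**Theorem 3** Suppose that (B1)–(B4) hold and that $\mathcal S_n$ is as above. In probability,

$$D(\hat\lambda)\to D_*,\qquad \mathrm{CV}(\hat\lambda)\to D_*\sigma^2,\qquad \|\hat\beta_{\hat\lambda}-\beta^0\|^2\to(1-\zeta)(1-D_*)\sigma^2.$$

The proportion of selected variables whose true coefficient is zero tends to one.

The failure also occurs when $p/n$ is a large constant.

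**Corollary 1** Consider the linear model under (B1). Let $\beta^0$ have finitely many fixed nonzero entries, and let $\mathcal S_n=(0,\infty)$. For every $\eta>0$ there is $C$ such that, for each fixed $c\ge C$ and $p=\lfloor cn\rfloor$,

$$\liminf_n\Pr\left\{\mathrm{CV}(\hat\lambda)\le\eta,\ \left|\|\hat\beta_{\hat\lambda}-\beta^0\|^2-(1-\zeta)\sigma^2\right|\le\eta\right\}\ge1-\eta.$$

## 5. Proof of Theorems

Lemmas 1–3 show that near-minimizers of (2) form a tree: two of them can share many small coefficients only if they essentially share the larger ones. Lemmas 4–7 show that a slight change in the columns carrying the smallest coefficients can make the fit insensitive to deleting an observation. Different levels give independent chances for this to happen.

### 5.1. Reduction

Rescale so that $\sigma=1$. Let the rows of the $m\times n$ matrix $O$ be an orthonormal basis of the orthogonal complement of the columns of $\Psi$. Put

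$$y=O(f+\varepsilon),\qquad A=OX,\qquad \theta=\beta-\beta^0,\qquad r(\theta)=y-A\theta.$$

After minimization over $\gamma$, criterion (2) becomes

$$H(\theta)=\|r(\theta)\|^2+n\Lambda\,\mathrm{Pen}(\beta^0+\theta),\qquad \mathrm{Pen}(\theta)=\tau\sum_j\left(|\theta_j|/\sqrt\tau\right)^\zeta .$$

For $\lambda\le\lambda_c$ we have $\Lambda=(a^2D(\lambda))^{1-\zeta/2}/(1-\zeta)$. Subadditivity and Hölder's inequality give

$$|\mathrm{Pen}(\beta^0+\theta)-\mathrm{Pen}(\theta)|\le(\tau\|\beta^0\|_0)^{1-\zeta/2}\|\beta^0\|^\zeta\to0.$$

Deleting observation $i$ is equivalent to adding its indicator to $\Psi$. Let $u_i$ be the $i$-th column of $O$, divided by its norm $\sqrt{1-h_i}$. The deleted fit $\hat\theta_i$ minimizes $H_i=H-\langle u_i,r\rangle^2$. With $R_i=\langle u_i,r(\hat\theta_i)\rangle$,

$$\mathrm{CV}=\frac1n\sum_i\frac{R_i^2}{1-h_i},\qquad \sum_i(1-h_i)\langle u_i,w\rangle^2=\|w\|^2\quad(w\in\mathbb R^m). \tag{3}$$

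Let $\hat\theta$ minimize $H$. Adding $H(\hat\theta)\le H(\hat\theta_i)$ to $H_i(\hat\theta_i)\le H_i(\hat\theta)$ gives $R_i^2\ge\langle u_i,r(\hat\theta)\rangle^2$. Hence

$$\mathrm{CV}(\lambda)\ge\mathrm{RSS}(\lambda)/n. \tag{4}$$

We condition on $(Z,\varepsilon)$. By (B1) and (B4), $\|O^Ty-\varepsilon\|^2=o_P(n)$. Passing to subsequences, we may treat $y$ and the $u_i$ as deterministic, with $m/n\to1$, $\|y\|^2/n\to1$ and $\max h_i\to0$. We may also assume that the empirical law of the $\langle u_i,y\rangle$ converges, with its second moment, to the law of $\varepsilon_1$.

The entries of $A$ are independent $N(0,1)$ variables. Each $H_i$ has the form of $H$ with $m-1$ rows, and $x_i=A^Tu_i$ is standard normal and independent of $H_i$. Lemmas 1–6 use only $m/n\to1$ and $\|y\|^2/n\to1$, so they apply to the $H_i$ uniformly in $i$.

### 5.2. The Solution Path

Denote

$$y_0=y/\|y\|,\qquad g=A^Ty_0,\qquad P_0=I-y_0y_0^T,\qquad W(\rho)=\frac{(a\rho)^\zeta}{\zeta\mu}.$$

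Call a vector *sparse* if it has $O(1/\tau)$ nonzero entries. Constants $c,C$ and $o(1)$ terms may depend on the implied constant.

A *lattice vector* is a sparse element of $(\sqrt\tau/L)\mathbb Z^p$ with bounded norm. Two lattice vectors $\theta,\theta'$ are *compatible* if they agree on the intersection of their supports. List the union of their supports as $j_1,j_2,\dots$ by decreasing absolute value, with ties broken by index. Let $r_k,r_k'$ be the residuals that use only the first $k$ listed coordinates, and put $\mathcal V_k=\mathrm{span}(y,r_{k-1},r'_{k-1})$. For a single vector take $\theta'=\theta$.

**Lemma 1** There are sets $\mathcal R_n$, with $\Pr(A\notin\mathcal R_n)=o(1/n)$, on which the following hold uniformly.

(R1) For sparse $\theta$ and real $u$, $c\sqrt n(|u|+\|\theta\|)\le\|uy-A\theta\|\le C\sqrt n(|u|+\|\theta\|)$.

(R2) If $\|\theta\|_0=o(1/\tau)$, then $\|uy-A\theta\|^2=n(u^2+\|\theta\|^2)(1+o(1))$. In particular, every column satisfies $\|A_j\|^2=n(1+o(1))$.

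(R3) For compatible lattice vectors and every $K$, $\sum_{k\le K}\|P_{\mathcal V_k}A_{j_k}\|^2\le2KL+o(n)$.

(R4) For each $T\ge0$, some $\theta$ has $\|r(\theta)\|/\sqrt n\le e^{-\mu T}+o(1)$ and $\mathrm{Pen}(\theta)\le W(1)-W(e^{-\mu T})+o(1)$. Also, some $\theta$ has $r(\theta)=0$ and $\mathrm{Pen}(\theta)\le W(1)+o(1)$.

**Proof** It suffices to fix the implied constants and then diagonalize. For $K=O(1/\tau)$ we have $K=o(n)$ and $\log\binom pK\le KL+o(n)$. Concentration of Gaussian singular values and a union bound give (R2) and the upper bound in (R1). For the lower bound, a fixed unit vector satisfies $\Pr(\|P_0A\theta\|\le2c\sqrt n)\le(Cc)^{m-1}$. Take $c$ small, and use a net with $e^{o(n)}$ points on each support. This gives $\|P_0A\theta\|\ge c\sqrt n\|\theta\|$, and (R1) follows.

In (R3), $\mathcal V_k$ depends only on earlier listed columns. The sum is therefore stochastically at most $\chi^2_{3K}$, and

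$$\Pr(\chi^2_{3K}>x)\le L^{3K/2}e^{-(1-1/L)x/2}.$$

The first $K$ entries of the pair can be chosen in at most $\binom pK3^K(CL)^{C/\tau}\le e^{KL+o(n)}$ ways. A union bound proves (R3).

For (R4), start with $r=y$ and scan the columns in order. Accept column $j$ if $\langle A_j,r\rangle\ge(1-L^{-1/2})\sqrt{2L}\,\|r\|$, give it the coefficient $a\sqrt\tau\|r\|/\sqrt n$, and update $r$. Acceptances are independent, each with probability at least $2e^{-L}=2n/p$. At least $n$ occur, except with exponentially small probability. Each one multiplies $\|r\|^2$ by at most $1-2\mu\tau(1-o(1))$. Stopping after $\lfloor T/\tau\rfloor$ acceptances proves the first claim, since

$$\int_0^T(ae^{-\mu t})^\zeta dt=W(1)-W(e^{-\mu T}).$$

After $n$ acceptances, $\|r\|\le\sqrt n\,e^{-\mu L}$. The first $2m$ columns have smallest singular value at least $c\sqrt n$. They fit the remaining residual exactly, at an additional penalty of at most $CLe^{-\zeta\mu L}\to0$. ∎

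In the rest of this subsection $A\in\mathcal R_n$. For a lattice vector with $K$ nonzero entries, put

$$b_k=\frac{|\theta_{j_k}|}{\sqrt\tau},\qquad \rho_k=\frac{\|r_k\|}{\sqrt n},\qquad v_k=\frac{b_k}{a\rho_{k-1}},\qquad z_k=\frac{\mathrm{sgn}(\theta_{j_k})\langle A_{j_k},r_{k-1}\rangle}{\sqrt{2L}\,\|r_{k-1}\|}.$$

Then $c\le\rho_k\le C$, and

$$\rho_k^2-\rho_{k-1}^2=\tau\{b_k^2(1+o(1))-2b_k\rho_{k-1}z_k\}. \tag{5}$$

Let $k_0$ be the number of $b_k$ exceeding $M_n$, where $M_n\to\infty$ sufficiently slowly. Since $\tau k_0\to0$, (R2) gives $\rho_{k_0}^2=1+\tau\sum_{k\le k_0}b_k^2+o(1)$. Define

$$\phi(v,z)=\left(1-\tfrac\zeta2\right)(z-v^{1-\zeta})^2+\tfrac\zeta2+(1-\zeta)v^{2-\zeta}-\left(1-\tfrac\zeta2\right)v^{2-2\zeta},$$

and $\mathcal D=\tau\sum_{k>k_0}b_k^\zeta\phi(v_k,z_k)$. By the weighted arithmetic-geometric mean inequality, $\phi\ge0$, with equality only at $(1,1)$. Its Hessian there is positive definite, and $\phi\ge c(v^{2-\zeta}+z^2)$ outside a bounded set.

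**Lemma 2** Every lattice vector satisfies

$$\mathrm{Pen}(\theta)+W(\rho_K)\ge W(\rho_{k_0})+\mathcal D-o(1),\qquad \max_{k\ge k_0}W(\rho_k)\le W(\rho_{k_0})+\mathcal D+o(1).$$

**Proof** The derivative of $W$ with respect to $\rho^2$ is $(1-\zeta)(a\rho)^{\zeta-2}$. Apply Taylor's formula to (5) for $k>k_0$. By (R3) the second-order terms sum to $O(\tau M_n^4)=o(1)$. Thus, uniformly in $K'\le K$,

$$W(\rho_{K'})-W(\rho_{k_0})=\tau\sum_{k_0<k\le K'}b_k^\zeta\left\{\phi(v_k,z_k)+\left(1-\tfrac\zeta2\right)(1-z_k^2)-1\right\}+o(1).$$

This gives the second claim. By (R3), all partial sums of $\tau(1-z_k^2)$ starting after $k_0$ are at least $-\tau k_0-o(1)$. The weights $b_k^\zeta$ are nonincreasing, so summation by parts yields

$$\tau\sum_{k>k_0}b_k^\zeta(1-z_k^2)\ge-\tau\sum_{k\le k_0}b_k^\zeta-o(1).$$

The first claim follows. ∎

Now let $\lambda_n\le\lambda_c$ and $D(\lambda_n)\to D\in(0,1]$, and put $T=\log(1/D)/(2\mu)$. Global minimizers are sparse, by the following standard argument [17]. Stationarity in a nonzero coordinate $\beta_j$, together with comparison against $\beta_j=0$, gives $|\beta_j|^{2-\zeta}\|A_j\|^2\ge(1-\zeta)\lambda$. Hence

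$$|\hat\beta_j|\ge a\sqrt{D\tau}\,(1-o(1))\quad\text{whenever }\hat\beta_j\ne0. \tag{6}$$

Also $H(\hat\theta)\le H(0)$ bounds $\mathrm{Pen}(\hat\beta)$, which proves sparsity.

Call $\theta$ a *near-minimizer* if it is sparse and $H(\theta)\le\min H+o(n)$. Assign to column $j$ the *time*

$$t_j=-\frac{2}{a^2}\log\frac{|g_j|}{\sqrt{2L}}.$$

Below, $\omega$ is either the indicator of a half-line or a Lipschitz function that is constant outside a bounded interval. We write $\omega_j=\omega(t_j)$.

**Lemma 3** Near-minimizers $\theta,\theta'$ satisfy $\|r(\theta)\|^2/n\to D$ and the following.

(i) The three sums

$$\sum_j\omega_j\theta_j^2,\qquad \frac1{\sqrt n}\sum_j\omega_j\theta_jg_j,\qquad \frac1n\sum_j\omega_j\theta_j\langle A_j,r(\theta)\rangle$$

converge to the integrals over $[0,T]$ of $\omega(t)$ times, respectively,

$$a^2e^{-2\mu t},\qquad ae^{-at},\qquad a(1-a)De^{\zeta\mu(T-t)}.$$

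(ii) If $\omega\ge0$, then $\sum_j\omega_j\theta_j\theta_j'\ge-o(1)$.

(iii) For fixed $\epsilon\in(0,T)$, if $\liminf\sum_{t_j\ge T-\epsilon}\theta_j\theta_j'>0$, then $\limsup\|\theta-\theta'\|\le2\sqrt\epsilon$.

These conclusions persist for sparse near-minimizers if $A$ is changed by $o(\sqrt n)$ in operator norm on sparse vectors.

**Proof** *Step 1.* By (R1), $\theta$ is bounded. Round it toward zero onto the lattice. This moves it by $o(1)$ and does not increase $\mathrm{Pen}(\theta)$. The function $\rho^2-\Lambda W(\rho)$ has its unique minimum at $\sqrt{D(\lambda_n)}$. Comparing Lemma 2 with (R4), we obtain $\rho_K^2\to D$, $\rho_{k_0}\to1$ and $\mathcal D\to0$.

Entries with $b_k$ below a sufficiently small constant have $v_k\le1/2$. Their total penalty and squared norm are therefore $o(1)$, and we delete them. For the remaining entries with $k>k_0$,

$$b_k^\zeta\phi(v_k,z_k)\ge c\{(v_k-1)^2+(z_k-1)^2\}.$$

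The first $k_0$ entries are controlled by $\rho_{k_0}\to1$ and (R3). Consequently

$$\tau\sum_k\{(v_k-1)^2+(z_k-1)^2\}\to0. \tag{7}$$

This holds for every lattice near-minimizer whose nonzero $b_k$ are bounded below. By (5), $\rho_k=e^{-\mu\tau k}+o(1)$ uniformly in $k$, and $\tau K\to T$.

*Step 2.* Let $\pi_k=\mathrm{sgn}(\theta_{j_k})P_{\mathcal V_k}A_{j_k}/\sqrt{2L}$ and $\bar r_k=r_{k-1}/\|r_{k-1}\|$. Since $\|\pi_k-\bar r_k\|^2=\|\pi_k\|^2-2z_k+1$, (R3) and (7) give

$$\tau\sum_k\|\pi_k-\bar r_k\|^2\to0. \tag{8}$$

Put $\alpha_k=\langle y_0,r_k\rangle/\sqrt n$. Then $\alpha_k-\alpha_{k-1}=-\tau b_k\langle y_0,\pi_k\rangle$. By (7) and (8), this is $-a\tau\alpha_{k-1}$ up to errors with absolute sum $o(1)$. Hence $\alpha_k=e^{-a\tau k}+o(1)$, and

$$\tau\sum_k\left(\frac{\mathrm{sgn}(\theta_{j_k})g_{j_k}}{\sqrt{2L}}-e^{-a^2\tau k/2}\right)^2\to0.$$

Let $S$ be the remaining support, and let $\bar t_j$ be $t_j$ truncated to $[0,T]$. We have shown that $\tau\sum_{j\in S}\delta_{t_j}$ converges weakly to Lebesgue measure on $[0,T]$. We have also shown that $\|\theta-\bar\theta\|\to0$, where

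$$\bar\theta_j=\mathrm{sgn}(g_j)\,a\sqrt\tau\,e^{-\mu\bar t_j}\,1\{j\in S\}. \tag{9}$$

This proves (ii) and the first two limits in (i). It also shows that $\bar\theta$ is a near-minimizer. Multiply each $\bar\theta_j$ by $1+\delta\omega_j$, use $H\ge\min H$, and let $n\to\infty$ and then $\delta\to0$ from both sides. The third sum must converge to $\frac12\zeta\Lambda\int_0^T\omega(t)(ae^{-\mu t})^\zeta dt$, with $\Lambda$ at its limiting value. This is the stated expression.

*Step 3.* By (9), the lattice roundings of $\bar\theta$ and $\bar\theta'$ are compatible, and each satisfies (7). Apply (R3) to their merged list. The calculation leading to (8) holds with $\bar r_k$ used on $S$ and $\bar r_k'$ on $S'\setminus S$. It also holds with the roles reversed. Therefore

$$\tau\sum_{j_k\in S\cap S'}\|\bar r_k-\bar r_k'\|^2\to0.$$

Under the hypothesis of (iii), some common index with $t_{j_k}\ge T-\epsilon$ has $\|\bar r_k-\bar r_k'\|\to0$. By (R1), the parts of the two vectors listed before $j_k$ differ by $o(1)$. Each remaining part has squared norm at most $a^2\epsilon+o(1)$. This proves (iii).

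Finally, the stated change of $A$ preserves the class of near-minimizers. It changes $r$, and $g$ on sparse supports, by $o(\sqrt n)$. All the conclusions are unaffected. ∎

**Proof of Theorem 1** On $\mathcal R_n$ it suffices to consider arbitrary sequences with $D(\lambda_n)\to D\in[0,1]$. For $D>0$, Lemma 3 gives (i) and (ii), since $\int_0^Ta^2e^{-2\mu t}dt=(1-\zeta)(1-D)$. By (6) and (9), the support of $\hat\beta$ differs from $S$ in $o(1/\tau)$ indices, which gives (iii).

Let $D=0$. Comparison with the interpolator in (R4) gives $\|r(\hat\theta)\|^2=o(n)$ and $\mathrm{Pen}(\hat\theta)\le W(1)+o(1)$. This proves (i), and (R1) then proves (iii).

For (ii), fix $\eta\in(0,1)$ and write $\hat\theta=\theta^++\theta^-$, where $\theta^-$ contains the entries of size at most $\eta\sqrt\tau$. Then $\|\theta^-\|_1\le C\eta^{1-\zeta}/\sqrt\tau$. Split $\theta^-$, in decreasing order, into blocks of $\lceil1/\tau\rceil$ entries. Their norms sum to at most $C\eta^{1-\zeta}$, so

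$$\|\theta^-\|+\|A\theta^-\|/\sqrt n\le C\eta^{1-\zeta},$$

with $C$ independent of $\eta$.

Apply Lemma 2 to the rounding of the sparse vector $\theta^+$. As $n\to\infty$ and then $\eta\to0$, we get $\rho_K\to0$, $\rho_{k_0}\to1$, $\mathcal D\to0$ and $\max_{k\ge k_0}\rho_k\le2$. By (5),

$$\tau\sum_{k>k_0}b_k^2-(1-\zeta)(\rho_{k_0}^2-\rho_K^2)=(2-\zeta)\tau\sum_{k>k_0}b_k^2(1-z_k/v_k)+o(1).$$

For every $\delta>0$, the properties of $\phi$ give $v^{1-\zeta}|v-z|\le\delta+C_\delta\phi(v,z)$. The right side above is thus at most $C\delta+C_\delta\mathcal D+o(1)$ in absolute value. Hence $\|\hat\theta\|^2\to1-\zeta$. ∎

### 5.3. Perturbations That Preserve the Law of the Design

From now on $D(\lambda_n)\to D\in(0,1)$. Constants can be chosen uniformly for $D$ in compact subsets of $(0,1)$. For a suitable $C_0$, with probability tending to one, all minimizers of $H$ and of every $H_i$ lie in the compact set

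$$\Theta=\{\theta:\|\theta\|\le1,\ \|\theta\|_0\le C_0/\tau,\ \mathrm{Pen}(\beta^0+\theta)\le C_0\}.$$

We henceforth minimize over $\Theta$. Denote

$$U=H-\min H,\qquad N(\ell)=\{U\le\ell\},\qquad \mathcal N=N(n^{3/4}),\qquad \alpha(\theta)=\langle y_0,r(\theta)\rangle/\sqrt n.$$

Lemma 3 applies uniformly on $\mathcal N$, where $\alpha\to\alpha_*:=e^{-aT}$.

Let $I$ be an independent uniform index in $\{1,\dots,n\}$. Since $R_I=\langle u_I,y\rangle-\langle x_I,\hat\theta_I\rangle$ and $\|\hat\theta_I\|\le1$, the variables $R_I^2$ are uniformly integrable, uniformly in $D$. Moreover, $U(\hat\theta_I)\le R_I^2$.

Let $A'$ be an independent copy of $A$. For a projection $P$ and a set $E$ of columns, rotate the pair of blocks $(PA_E,PA'_E)$ through the angle $s/\sqrt n$. Call the resulting matrices $(A_s,A_s')$, so that

$$PA_{s,E}=\cos(s/\sqrt n)\,PA_E+\sin(s/\sqrt n)\,PA'_E.$$

We use two choices.

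- The *marginal rotation* has $P=y_0y_0^T$ and $E=\{1,\dots,p\}$. Here we write $x=A'^Ty_0$.
- An *edge rotation* has $P=P_0$ and a set $E$ determined by $g$. It leaves $g$ unchanged.

In both cases $(A_s,A_s')$ has the law of $(A,A')$. A subscript $s$ denotes quantities computed from $A_s$. With $\theta_E$ the restriction of $\theta$ to $E$, extended by zeros, put

$$\Phi(\theta)=\frac{Pr(\theta)\theta_E^T}{\sqrt n},\qquad Q(\theta)=\frac{\langle r(\theta),PA\theta_E\rangle+\|PA'\theta_E\|^2}{n}.$$

**Lemma 4** Suppose that $\|\Phi\|_F^2\le V$ and $|Q|\le V$ on $\mathcal N$, with probability tending to one, for a constant $V$. Uniformly on $\Theta$ and for bounded $s$,

$$H_s=H-2s\langle A',\Phi\rangle+s^2Q+o_P(1). \tag{10}$$

Uniformly on $\mathcal N$ and for $|s|\le s_0$,

$$4s_0|\langle A',\Phi\rangle|\le U+M,\qquad \tfrac12U-M\le U_s\le\tfrac32U+M, \tag{11}$$

where the asymptotic tail bounds of the tight variable $M$ depend only on $Vs_0^2$. In addition, for every $\eta>0$,

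$$\lim_{\ell\downarrow0}\limsup_n\Pr\Big\{\sup_{\theta\in N(\ell)}|\langle x,\theta-\hat\theta\rangle|>\eta\Big\}=0. \tag{12}$$

**Proof** Expanding the square and using (R1) for $A$ and $A'$ gives (10). It also gives $\sup_\Theta|H_s-H|=O_P(\sqrt n)$, so the minimizers $\hat\theta_s$ lie in $\mathcal N$. The envelope formula yields

$$\min H_s-\min H=-2B_s,\qquad B_s=\int_0^s\langle A_t',\Phi_t(\hat\theta_t)\rangle\,dt.$$

Given $A_t$, the integrand is centered normal. Set it to zero when its conditional variance exceeds $2V$. With probability tending to one this changes nothing. Then $EB_s=0$ and $E\sup_{|s|\le s_0}B_s^2\le CVs_0^2$. Since $U_s\ge0$, on $\mathcal N$ we have

$$2s\langle A',\Phi\rangle\le U+Vs^2+2B_s+o_P(1). \tag{13}$$

Taking $s=\pm2s_0$ gives the first part of (11), and (10) gives the second.

For the marginal rotation, $V$ is a constant and $\langle A',\Phi\rangle=\alpha(\theta)\langle x,\theta\rangle$. Thus $\langle x,\theta\rangle=O_P(1)$ uniformly on $N(\ell)$, and (13) gives, for $s>0$,

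$$0\le\alpha_*\sup_{N(\ell)}\langle x,\theta-\hat\theta\rangle\le\frac{\ell}{2s}+\frac{Vs}{2}+\frac{B_s}{s}-\alpha_*\langle x,\hat\theta\rangle+o_P(1).$$

Apart from the $o_P(1)$ term, the right side is bounded in $L^2$ and has mean $\ell/(2s)+Vs/2$. Its negative part tends to zero. Markov's inequality with $s=\sqrt\ell$, and symmetry of $x$, prove (12). ∎

Outside $\mathcal N$, both $U$ and $U_s$ tend to infinity uniformly. Hence (11) shows that they are bounded in probability on the same sets. For the marginal rotation, $Q$ is asymptotically constant on these sets. Uniformly on them,

$$U_s(\theta)-U_s(\theta')=U(\theta)-U(\theta')-2s\alpha_*\langle x,\theta-\theta'\rangle+o_P(1). \tag{14}$$

### 5.4. Small Jumps of the Minimizer

We smooth the minimum in order to integrate by parts. Choose a finite $\Theta_0\subset\Theta$ that approximates every point, and its penalty, within $n^{-2}$. Let $\mathbb G$ denote averaging over independent $\theta,\theta'\in\Theta_0$ with weights proportional to $e^{-\kappa H/2}$. Take $\kappa\ge n\log|\Theta_0|$ so large that $\kappa|\Theta_0|e^{-\kappa/4}\le p^{-10}$. Points outside $N(1)$ then contribute negligibly to all averages below.

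Let $\mathrm{dist}$ be distance in the operator seminorm on vectors with at most $2C_0/\tau$ nonzero entries, and put

$$\chi(A)=\max\{0,\min\{1,2-n^{-1/4}\mathrm{dist}(A,\mathcal R_n)\}\}.$$

This function is 1-Lipschitz in Frobenius norm. Lemma 3 holds on $N(1)$ throughout its support, and (R1) holds there for the required sparsity. With probability tending to one, $\chi(A_s)=1$ for all $s$ in any fixed bounded interval. We abbreviate $\alpha(\theta),\alpha(\theta')$ to $\alpha,\alpha'$, and similarly for $r$.

**Lemma 5** For small $\delta>0$,

$$\limsup_n\ \kappa\,E\Big[\chi\,\mathbb G\big(1\{\|\theta-\theta'\|\le\delta\}\,\|\alpha\theta-\alpha'\theta'\|^2\big)\Big]\le C\delta^2.$$

**Proof** Put $J_\theta=r\theta^T=-\frac12\nabla_AH(\theta)$. For matrix fields $F_\theta(A)$ of norm $O(\sqrt n)$ on the support of $\chi$, Gaussian integration by parts gives

$$\frac\kappa2E\big[\chi\,\mathbb G\langle F_\theta-F_{\theta'},J_\theta-J_{\theta'}\rangle\big]=E\big[\chi\,\mathbb G(\langle A,F_\theta\rangle-\mathrm{div}F_\theta)\big]+O(\sqrt n). \tag{15}$$

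The last term comes from $\nabla\chi$. Taking $F_\theta=y_0y_0^TJ_\theta$ yields $\kappa E[\chi\,\mathbb G\|\alpha\theta-\alpha'\theta'\|^2]=O(1)$. In particular,

$$\kappa E\big[\chi\,\mathbb G\,1\{\|\theta-\theta'\|>\delta\}\big]=O(\delta^{-2}). \tag{16}$$

Next choose a Lipschitz $\omega$ with $1_{[T-\epsilon/2,\infty)}\le\omega\le1_{[T-\epsilon,\infty)}$, and take

$$F_\theta=q\,(\omega_j\theta_j)_j^T,\qquad q=r-\frac{\|r\|^2}{\sqrt n\,\alpha}\,y_0.$$

Where $\alpha<\alpha_*/2$, replace $1/\alpha$ by a smooth bounded extension. This affects only negligible terms. Since $\langle q,r\rangle=0$, direct expansion gives

$$\langle F_\theta-F_{\theta'},J_\theta-J_{\theta'}\rangle=\alpha\alpha'\left\|\frac r\alpha-\frac{r'}{\alpha'}\right\|^2\sum_j\omega_j\theta_j\theta_j'. \tag{17}$$

Differentiating $q$ contributes $-(m+O(1))\sum_j\omega_j\theta_j^2$ to $\mathrm{div}F_\theta$. Differentiating the $\omega_j$ contributes $O_\epsilon(\sqrt{n/L}\,\|\theta\|_1)=O_\epsilon(n/L)$. By Lemma 3(i),

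$$\frac{\langle A,F_\theta\rangle-\mathrm{div}F_\theta}{n}\to aD\int_0^T\omega(t)\left\{(1-a)e^{\zeta\mu(T-t)}-e^{a(T-t)}+ae^{2\mu(T-t)}\right\}dt.$$

The expression in braces vanishes at $t=T$, so the limit is $O(\epsilon^2)$.

Take $\delta=c\sqrt\epsilon$ with $c$ small. If $\|\theta-\theta'\|\le\delta$, the sum in (17) is at least $c'\epsilon$. Also, (R1) gives

$$\|r/\alpha-r'/\alpha'\|^2\ge c'n\|\alpha\theta-\alpha'\theta'\|^2.$$

For all other pairs, (17) is at least $-o(n)$ by Lemma 3(ii). By (16), their contribution to (15) is at least $-o(n)$. Dividing (15) by $n\epsilon$ proves the lemma. ∎

### 5.5. Isolating a Cluster

For small $\epsilon>0$, use the edge rotation with

$$E=\{j:t_j\ge T-\epsilon\},\qquad s=\epsilon^{-1/2}.$$

Write $\tilde A=A_s$ and $\Gamma=2s\Phi$. By Lemma 3 we may take $V=C\epsilon$ in Lemma 4, so $Vs^2$ does not depend on $\epsilon$. Also $\|\Gamma\|_F\to\nu_\epsilon$ uniformly on $\mathcal N$, where $\nu_\epsilon^2\to4a^2D(D-\alpha_*^2)>0$ as $\epsilon\to0$.

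Put $\hat\Gamma=\Gamma(\hat\theta)$ and $\psi(\theta)=\langle\Gamma(\theta),\hat\Gamma\rangle/\|\hat\Gamma\|_F^2$. Then $\psi$ is proportional to $\langle P_0r(\theta),P_0r(\hat\theta)\rangle\langle\theta_E,\hat\theta_E\rangle$. The first factor is positive when $\|\theta-\hat\theta\|\le3\sqrt\epsilon$. Lemma 3(ii) and (iii) therefore give, uniformly on $\mathcal N$,

$$\begin{gathered}-o(1)\le\psi\le1+o(1),\qquad |1-\psi|\le C\|\theta-\hat\theta\|/\sqrt\epsilon,\\ \psi=o(1)\ \text{ unless }\ \|\theta-\hat\theta\|\le3\sqrt\epsilon.\end{gathered} \tag{18}$$

The variable $\xi=\langle A',\hat\Gamma\rangle/\|\hat\Gamma\|_F$ is standard normal and independent of $A$. (If $\hat\Gamma=0$, use any fixed unit direction.) Fix $K>0$ and let $p_K=\Pr(\xi\ge K)$. By quantile coupling, choose $\xi^*\ge\max(\xi,K)$ with the law of $\xi$ given $\xi\ge K$. Replace the component $\xi$ of $A'$ by $\xi^*$, and call the resulting rotated matrix $A^*$.

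Then $A^*$ has the law of $\tilde A$ given $\xi\ge K$. Its density with respect to the law of $A$ is at most $1/p_K$, whatever $\epsilon$ is. Tildes and stars denote quantities computed from $\tilde A$ and $A^*$. We have

$$A^*-\tilde A=\sin(s/\sqrt n)(\xi^*-\xi)\hat\Gamma/\|\hat\Gamma\|_F.$$

With $\Delta=(\xi^*-\xi)\|\hat\Gamma\|_F$, it follows that, uniformly on $\mathcal N$,

$$H^*=\tilde H-\Delta\psi+o_P(1). \tag{19}$$

The minimum of $\tilde U+\Delta(1-\psi)$ lies between $-o_P(1)$ and $\tilde U(\hat\theta)$. Combining this with (11) gives, on $\mathcal N$,

$$\tfrac12U+\Delta(1-\psi)-M_1\le U^*\le\tfrac32U+\Delta(1-\psi)+M_1. \tag{20}$$

Here $M_1$ is tight as $n\to\infty$, with tail bounds independent of $\epsilon$ and $K$ and locally uniform in $D$. We choose it also to dominate $\tilde U(\hat\theta)$.

**Lemma 6** Let $x\sim N(0,I_p)$ be independent of $A$. For fixed $\ell,\eta>0$,

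$$\lim_{\delta\downarrow0}\limsup_n\Pr\Big\{\sup_{\theta\in N(\ell),\ \|\theta-\hat\theta\|\le\delta}|\langle x,\theta-\hat\theta\rangle|>\eta\Big\}=0.$$

**Proof** Construct $A^*$ independently of $x$. Apply to it the marginal rotation driven by $x$, for $0\le s\le s_0$. Results holding with probability tending to one transfer to $A^*$ because its density is bounded.

For $\theta\in N_s^*(1)$, (14) gives

$$U^*(\theta)\le U^*(\hat\theta)+1+2s\alpha_*\langle x,\theta-\hat\theta\rangle+o_P(1).$$

By (11) for the original matrix $A$, the inner product term is at most $U(\theta)/2+M+o_P(1)$. The tail bounds of $M$ depend on $s_0$, but not on $K$ or $\epsilon$. By (20),

$$\Delta(1-\psi(\theta))\le M+2M_1+1+o_P(1).$$

Choose $K$ large. With probability as close to one as desired, uniformly in $\epsilon$, all these points have $\psi\ge1/2$. By (18), on this event

$$\|\theta-\hat\theta\|\le3\sqrt\epsilon\qquad\text{for all }\theta\in N_s^*(1),\ 0\le s\le s_0. \tag{21}$$

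Consider

$$F(s)=-\frac2\kappa\log\sum_{\theta\in\Theta_0}e^{-\kappa H_s^*(\theta)/2}-H_s^*(\hat\theta).$$

Then $F(s)=-U_s^*(\hat\theta)+o_P(1)$. With $x_s$ the rotated $x$, the derivatives of $H^*_s$ in $s$ are

$$\dot H_s^*=-2\alpha_s\langle x_s,\theta\rangle,\qquad \ddot H_s^*=\frac{2\alpha_s\langle g_s,\theta\rangle}{\sqrt n}+\frac{2\langle x_s,\theta\rangle^2}{n}.$$

Given $(A,A^*)$, $F'(0)$ is centered normal. Its standard deviation is at most $C\sqrt\epsilon+o(1)$ when (21) holds at $s=0$. The second derivative $\ddot H_s^*$ is asymptotically constant on the relevant points. Hence, on (21),

$$F''(s)=-\kappa\,\mathbb G_s\Big(1\{\|\theta-\theta'\|\le6\sqrt\epsilon\}\langle x_s,\alpha_s\theta-\alpha_s'\theta'\rangle^2\Big)+o_P(1),$$

uniformly in $s$. For an unconditioned design, $x_s$ is independent of $A_s$. By Lemma 5 and the density bound, the integral over $[0,s_0]$ of the displayed average, multiplied by $\kappa\chi(A_s^*)$, has expectation at most $Cs_0\epsilon/p_K+o(1)$.

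Choose $\epsilon$ small, after $s_0$ and $K$. Then $F(s_0)\ge F(0)-1$ with probability as close to one as desired. By (14) and $U^*_{s_0}\ge0$, every $\theta\in N(\ell)$ then satisfies

$$2s_0\alpha_*\langle x,\theta-\hat\theta\rangle\le U^*(\theta)+1+o_P(1).$$

Finally choose $\delta$ small. By (18) and (20), with arbitrarily high probability the right side is at most $3\ell/2+M_1+3$ whenever $\|\theta-\hat\theta\|\le\delta$. The tail bounds of $M_1$ do not depend on $s_0$, $K$ or $\epsilon$. Taking $s_0$ large at the outset, and using symmetry of $x$, completes the proof. ∎

### 5.6. Cross Validation

**Lemma 7** For every $\eta>0$, uniformly for $D$ in compact subsets of $(0,1)$,

$$\lim_{K\to\infty}\limsup_{\epsilon\downarrow0}\limsup_n\Pr\{\mathrm{CV}(\tilde A)>D+\eta\mid\xi\ge K\}=0.$$

**Proof** We bound $\mathrm{CV}(A^*)$. Let $\theta_I^*$ and $\tilde\theta_I$ minimize $H_I^*$ and $\tilde H_I$. Both belong to $\mathcal N$ with probability tending to one. By (3), $\langle u_I,P_0r(\hat\theta)\rangle=O_P(1)$. Hence $\langle u_I,(A^*-\tilde A)\theta\rangle=O_P(1/n)$ uniformly on $\Theta$, and (19) also gives

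$$H_I^*=\tilde H_I-\Delta\psi+o_P(1)\quad\text{on }\mathcal N. \tag{22}$$

By (18), there are two cases.

*Case 1: $\|\theta_I^*-\hat\theta\|\le3\sqrt\epsilon$.* We have

$$H_I^*(\hat\theta)-\min H_I^*\le U^*(\hat\theta)+R_I^{*2}.$$

For fixed $K$, this is tight uniformly in $\epsilon$. Apply Lemma 6 to the deleted problem and its independent vector $x_I$, and transfer it to $A^*$ by the density bound. It shows that

$$R_I^*-\langle u_I,y-A^*\hat\theta\rangle\to0$$

in probability on this case, as $n\to\infty$ and then $\epsilon\to0$.

*Case 2: $\psi(\theta_I^*)=o(1)$.* Since $\Delta\ge0$ and $\psi\ge-o(1)$, (22) gives

$$\tilde H_I(\theta_I^*)=\min H_I^*+o_P(1)\le\min\tilde H_I+o_P(1).$$

Applying (12) to $\tilde H_I$ yields $R_I^*=\tilde R_I+o_P(1)$. Comparison with $\hat\theta$ in (22) also gives

$$\Delta\le\tilde H_I(\hat\theta)-\min\tilde H_I+o_P(1)\le M_1+\tilde R_I^2+o_P(1).$$

Combining the cases,

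$$R_I^{*2}\le\langle u_I,y-A^*\hat\theta\rangle^2+\tilde R_I^2\,1\{\Delta\le M_1+\tilde R_I^2+1\}+\mathcal E,$$

where $0\le\mathcal E\le R_I^{*2}$ and $\mathcal E\to0$ in probability in the same iterated limit. For fixed $K$, $R_I^{*2}$ is uniformly integrable, so $E\mathcal E\to0$.

By (3), the average of the first term over $I$ tends to $D$. The second term has expectation tending to zero as $K\to\infty$, uniformly in $\epsilon$ and locally uniformly in $D$. Indeed, $\tilde A$ has the law of $A$, so $\tilde R_I^2$ is uniformly integrable, and $\Delta\ge c(K-\xi)$ with probability tending to one. Markov's inequality completes the proof. ∎

**Proof of Theorem 2** Choose $K$ and $\epsilon$ so that the upper limit over $n$ in Lemma 7 is below $1/2$. Since $\tilde A$ has the law of $A$, the required lower limit is at least $p_K/2$. ∎

**Proof of Theorem 3** We first show that an edge rotation at a lower level leaves CV at a higher level asymptotically unchanged.

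Let a level $D'$ have horizon $T'<T-\epsilon$. By Lemma 3, its near-minimizers satisfy $\|\theta_E\|=o(1)$. Lemma 4 therefore applies at level $D'$ with arbitrarily small $V$. In (11), take $s_0$ large and then $V$ small. Together with (10), this gives $\tilde H-H=o_P(1)$ uniformly on each $N(\ell)$ at that level. Also $\|(\tilde A-A)\theta\|=o_P(1)$ there.

The points $\hat\theta_I$ and $\tilde\theta_I$ have tight values of $U$ and tight $I$-th residuals. Thus $\tilde H_I-H_I=o_P(1)$ at both points, and $\tilde\theta_I$ minimizes $H_I$ up to $o_P(1)$. By (12), $\tilde R_I=R_I+o_P(1)$. Uniform integrability now gives

$$\mathrm{CV}_{D'}(\tilde A)-\mathrm{CV}_{D'}(A)=o_P(1). \tag{23}$$

Fix a small $\eta>0$ and a compact interval of positive length inside $(D_*,D_*+\eta)$. Given $B>0$ and $K$, put $J=\lceil B/p_K\rceil$. Choose levels $D_1>\dots>D_J$ in that interval, each realized by a sequence in $\mathcal S_n$. Take $\epsilon$ smaller than all the gaps between their horizons.

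Starting from $A^{(0)}=A$, obtain $A^{(j)}$ from $A^{(j-1)}$ by the edge rotation of Section 5.5 at level $D_j$, with fresh noise each time. Every $A^{(j)}$ has the law of $A$. Each associated variable $\xi_j$ is standard normal given the past, so these variables are independent. By (23),

$$\mathrm{CV}_{D_j}(A^{(J)})=\mathrm{CV}_{D_j}(A^{(j)})+o_P(1).$$

Consequently,

$$\Pr\Big\{\inf_{\mathcal S_n}\mathrm{CV}>D_*+3\eta\Big\}\le(1-p_K)^J+Jp_K\max_j\Pr\big\{\mathrm{CV}_{D_j}(A^{(j)})>D_j+\eta\mid\xi_j\ge K\big\}+o(1).$$

Here $(1-p_K)^J\le e^{-B}$ and $Jp_K\le B+1$. Choose $B$ large, then $K$ large by Lemma 7, and then $\epsilon$ small. This proves $\mathrm{CV}(\hat\lambda)\le D_*+o_P(1)$.

Conversely, RSS is nondecreasing in $\lambda$. Thus (4) and Theorem 1(i) give $\mathrm{CV}(\lambda)\ge D(\lambda)-o_P(1)$ uniformly over all $\lambda>0$. Hence $D(\hat\lambda)\to D_*$ and $\mathrm{CV}(\hat\lambda)\to D_*$. The remaining claims follow from Theorem 1(ii), Theorem 1(iii) and $\tau\|\beta^0\|_0\to0$. ∎

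**Proof of Corollary 1** If the statement failed, we could choose $c_j\to\infty$ and sample sizes $n_j$, with $\log c_j=o(n_j)$, at which the probability is below $1-\eta$. Conditions (B1)–(B4) hold along this sequence, which contradicts Theorem 3. ∎

## 6. Conclusion

Under (B1)–(B4), for every $0<\zeta<1$, the global bridge estimator has limiting squared error $(1-\zeta)(1-D)\sigma^2$ at level $D$ for $\lambda\le\lambda_c$. The path contains a consistent estimator, but leave-one-out CV over a dense search set extending below level one selects its least penalized end.

The results concern exact minimizers of the unweighted least squares criterion with a standard Gaussian design, and give no rate of convergence. They do not cover a finite modal bandwidth, adaptive weights, correlated covariates, or the local solutions computed by the algorithm in [1].
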